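\documentclass[11pt]{amsart}
\usepackage[a4paper,left=2cm,right=2cm,bottom=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ha}{\mathcal{H}^{n-1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\ct}{ct}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[The Cheeger constant of parallel bodies in curved spaces]{A sharp comparison theorem for the Cheeger constant of parallel bodies in curved spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

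\begin{abstract}
We prove that, among the bounded open subsets of the sphere or of the hyperbolic space with a given Cheeger constant, geodesic balls have the outer parallel bodies with the largest Cheeger constant. The comparison holds on every complete manifold with $\Ric\ge(n-1)k$, it requires neither convexity nor regularity, and it extends to the first Dirichlet eigenvalue of the $p$-Laplacian. Cheng's theorem is the limit case in which the set is a point. The proof rests on a sharp lower bound, attained only by balls, for the normal derivative of the first eigenfunction. As applications, we obtain a sharp estimate on the contact surface of the Cheeger sets of arbitrary smooth domains and a Minkowski inequality for self-Cheeger domains. Finally, we show that half-spaces have the same extremal property in the Gauss space.
\end{abstract}

\maketitle

\section{Introduction}

Let $\Om$ be a non-empty bounded open subset of a complete connected Riemannian manifold $M$ of dimension $n\ge2$. The \textit{Cheeger constant} of $\Om$ is
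$$h(\Om):=\inf\left\{\frac{P(E)}{|E|}\ \Big|\ E\subset\Om,\ |E|>0\right\},$$
where $P$ is the perimeter in $M$ and $|\cdot|$ is the volume. A minimizer $C^\Om$ is a \textit{Cheeger set} of $\Om$; see \cite{parini} for a survey. We also consider, for $1\le p<+\infty$,
$$\lambda_{1,p}(\Om):=\inf\left\{\frac{\int_\Om|\nabla\phi|^p}{\int_\Om|\phi|^p}\ \Big|\ \phi\not\equiv0\ \text{Lipschitz with compact support in }\Om\right\}.$$
For $p>1$ this is the first Dirichlet eigenvalue of the $p$-Laplacian. The \textit{parallel bodies} of $\Om$ are
$$\Om_t:=\begin{cases}\{x\in M\ |\ \dist(x,M\setminus\Om)>|t|\},&\text{if }t\le0,\\ \{x\in M\ |\ \dist(x,\Om)<t\},&\text{if }t>0.\end{cases}$$
They are non-empty for $t>-r(\Om)$, where $r(\Om)$ is the inradius.\vspace{2mm}

For convex subsets of $\R^n$, several scale-invariant quantities are monotone along the family $(\Om_t)$. This was shown for quotients involving the volume, the perimeter and the inradius in \cite{matheron,larson,richter}. In the plane, Ftouhi \cite{ftouhi} proved it for $\sqrt{|\Om_t|}\,h(\Om_t)$, and Fattah, Ftouhi and Saracco \cite{ffs} extended his result to the whole isoperimetric profile. As shown in \cite{ftouhi}, convexity cannot be removed from that result.\vspace{2mm}

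Our starting point is a second monotonicity property used in \cite[Section 4.2]{ftouhi}. For a convex set $\Om\subset\R^n$,
\begin{equation}\label{eq:flat}
\forall t>0,\qquad h(\Om_t)^{-1}\ge h(\Om)^{-1}+\frac tn .
\end{equation}
By differentiating \eqref{eq:flat} at $t=0$, Ftouhi finds that a definite part of the boundary of the Cheeger set lies on $\partial\Om$:
\begin{equation}\label{eq:flatcontact}
\Ha(\partial C^\Om\cap\partial\Om)\ge\frac1n\,P(C^\Om).
\end{equation}
Inequality \eqref{eq:flat} comes from the Brunn--Minkowski inequality for $\lambda_{1,p}$, for which we refer to \cite{bl} when $p=2$ and to \cite{ccs,wx} for other exponents. It is thus tied to Minkowski sums and dilations. It is false in the hyperbolic space, where $h\ge n-1$, and it is not an equality for spherical caps.\vspace{2mm}

However, \eqref{eq:flat} can be read in a way that does not involve scaling. The number $n/h(\Om)$ is the radius of the ball which has the same Cheeger constant as $\Om$, and \eqref{eq:flat} says that this radius grows at least at unit speed along parallel bodies. We ask whether this remains true in curved spaces, and what becomes of \eqref{eq:flatcontact} there.\vspace{2mm}

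From now on, we fix $k\in\R$ and assume that
$$\Ric\ge(n-1)k\quad\text{on }M.$$
We set $R_k:=\pi/\sqrt k$ if $k>0$ and $R_k:=+\infty$ otherwise. For $0<R<R_k$, we denote by $B_R$ the open ball of radius $R$ in the simply connected $n$-dimensional space of constant curvature $k$.

\begin{theorem}\label{th:main}
Let $J$ be either $h$ or $\lambda_{1,p}$, with $1\le p<+\infty$. Let $\Om\subset M$ be a non-empty bounded open set and let $R,t>0$ satisfy $R+t<R_k$. Then
$$J(\Om)\le J(B_R)\quad\Longrightarrow\quad J(\Om_t)\le J(B_{R+t}).$$
If $J=\lambda_{1,p}$ with $p>1$ and $\Om$ is a smooth domain which is not isometric to $B_R$, then the last inequality is strict.
\end{theorem}

Some remarks are in order.
\begin{itemize}
\item The statement is sharp for all $n$, $k$, $p$, $R$ and $t$, since $(B_R)_t=B_{R+t}$. It can be phrased as a monotonicity property along inner and outer parallel bodies, see Corollary \ref{cor:radius}.
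\item We claim no novelty for $M=\R^n$. The main point is the case $k\neq0$ which, to our knowledge, is new even for $p=2$ and for convex subsets of the sphere or of the hyperbolic space. For example, $\lambda_{1,2}(B_R)=\pi^2/R^2-k$ when $n=3$, so that every non-empty bounded open subset of $\mathbb H^3$ satisfies
$$\big(\lambda_{1,2}(\Om_t)-1\big)^{-1/2}\ge\big(\lambda_{1,2}(\Om)-1\big)^{-1/2}+\frac t\pi .$$
\item When $\Om$ shrinks to a point, one recovers Cheng's comparison theorem \cite{cheng} and its version for the $p$-Laplacian \cite{matei}. These results, like their recent extension to metric measure spaces \cite{ddmt}, concern metric balls.
\end{itemize}

Theorem \ref{th:main} gives the following form of \eqref{eq:flatcontact}, see Proposition \ref{prop:contact}. If $\Om$ is a smooth domain with $h(\Om)=h(B_R)$, then each of its Cheeger sets satisfies
\begin{equation}\label{eq:contact}
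\int_{\partial^*C^\Om\cap\partial\Om}\big(h(\Om)-\kappa\big)\,d\Ha\ge\big(h(\Om)-\kappa_R\big)P(C^\Om),
\end{equation}
where $\kappa$ and $\kappa_R$ are the mean curvatures of $\partial\Om$ and $\partial B_R$. In particular, \eqref{eq:flatcontact} holds for all smooth mean convex domains when $\Ric\ge0$.\vspace{2mm}

We deduce Theorem \ref{th:main} from its infinitesimal version, which is our second main result.

\begin{theorem}\label{th:boundary}
Let $1<p<+\infty$ and let $\Om\subset M$ be a smooth domain such that $\lambda_{1,p}(\Om)=\lambda_{1,p}(B_R)$ for some $R\in(0,R_k)$. Let $u$ and $v$ be the first eigenfunctions of $\Om$ and $B_R$, normalized in $L^p$. Then
$$\int_{\partial\Om}|\nabla u|^p\,d\Ha\ge\int_{\partial B_R}|\nabla v|^p\,d\Ha,$$
with equality if and only if $\Om$ is isometric to $B_R$.
\end{theorem}

\begin{itemize}
\item Nothing is assumed on the curvature of $\partial\Om$. For $M=\R^n$ and $p=2$, the inequality is due to Bucur, Fragal\`a and Lamboley \cite{bfl} for convex sets and to Frank and Larson \cite{fl} for Lipschitz sets. Both proofs use the Brunn--Minkowski inequality.
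\item Our proof uses instead the vector field $X=-u^{1-p}|\nabla u|^{p-2}\nabla u$, a classical tool for eigenvalue bounds \cite{hersch,bm}. We integrate the Bochner formula for $X$ against weights depending on $|X|$, chosen so that the remainder is a combination of squares which vanish on the model ball. Weighted Bochner identities were used in a similar spirit for harmonic functions by Colding \cite{colding} and by Agostiniani, Fogagnolo and Mazzieri \cite{afm}. The difficulty here is to show that the squares have positive coefficients. When $k=0$, the weights come from dilations and the signs are evident. When $k\ne0$, the main weight is only known as an integral involving $v$, and we obtain the signs from a chain of four differential identities, see \eqref{eq:chain}.
\end{itemize}

\textbf{Outline of the paper:} Section \ref{s:notations} fixes the notations and collects standard facts. Theorems \ref{th:main} and \ref{th:boundary} are proved in Section \ref{s:proofs}. Section \ref{s:applications} contains the monotonicity statement, the estimate \eqref{eq:contact} and its consequences. In Section \ref{s:gauss}, we let the dimension of the sphere tend to infinity and obtain a Gaussian version of Theorem \ref{th:main}.

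\section{Notations and preliminaries}\label{s:notations}

\begin{itemize}
\item We write $m:=n-1$. The function $\sn$ solves $\sn''+k\sn=0$ with $\sn(0)=0$ and $\sn'(0)=1$, and $\ct:=\sn'/\sn$. Thus $-\ct'=\sn^{-2}=\ct^2+k$.\vspace{1mm}
\item A \textit{smooth domain} is a bounded connected open set whose closure is a smooth submanifold with non-empty boundary $\partial\Om$. Its outer unit normal is $\nu$, and $\kappa$ is the sum of the principal curvatures. For $B_R$ we have $\kappa=\kappa_R:=m\ct(R)$. The reduced boundary of a set $E$ is $\partial^*E$.\vspace{1mm}
\item The functionals $h$ and $\lambda_{1,p}$ are non-increasing with respect to inclusion, and $(\Om_s)_t\subset\Om_{s+t}$ for $s\in\R$ and $t>0$.\vspace{1mm}
\item The coarea formula and the smoothing of characteristic functions give
\begin{equation}\label{eq:h11}
\forall\eps>0,\qquad\lambda_{1,1}(\Om_\eps)\le h(\Om)\le\lambda_{1,1}(\Om).
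\end{equation}
As in \cite{kf}, we also have
\begin{equation}\label{eq:limit}
\lambda_{1,1}(\Om)\le p\,\lambda_{1,p}(\Om)^{1/p}\qquad\text{and}\qquad\lim_{p\to1^+}\lambda_{1,p}(\Om)=\lambda_{1,1}(\Om).
\end{equation}
The inequality follows by testing $\lambda_{1,1}$ with $|\phi|^p$. It controls the lower limit, and the upper limit is controlled by fixing a test function.\vspace{1mm}
\item If $p>1$ and $\Om$ is a smooth domain, then $\lambda=\lambda_{1,p}(\Om)$ is attained by a unique positive $u\in W^{1,p}_0(\Om)$ with $\int_\Om u^p=1$, and $-\dv(|\nabla u|^{p-2}\nabla u)=\lambda u^{p-1}$. The gradient of $u$ is H\"older continuous on $\overline\Om$ and does not vanish on $\partial\Om$; see \cite{lindqvist,lieberman,ps} for these standard facts. By Schauder theory, $u$ is smooth in $\Om\cap\{\nabla u\ne0\}$ and is $C^2$ up to the boundary near $\partial\Om$.\vspace{1mm}
\item By uniqueness, the eigenfunction $v$ of $B_R$ is a function of the distance $s$ to the center, and
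\begin{equation}\label{eq:radial}
v'(s)<0,\qquad\sn^m(s)\,|v'(s)|^{p-1}=\lambda_{1,p}(B_R)\int_0^sv^{p-1}\sn^m\qquad(0<s\le R).
\end{equation}
We set $\Lambda_p(R):=\lambda_{1,p}(B_R)$ and, for $p>1$, $\Gamma(R):=\int_{\partial B_R}|\nabla v|^p\,d\Ha$.
\end{itemize}

We only need the easy half of Hadamard's formula \cite{gs}.

\begin{lemma}\label{lem:hadamard}
Let $p>1$, let $\Om$ be a smooth domain and let $(\Phi_\tau)$ be the flow of a smooth compactly supported vector field $V$ such that $V=\nu$ on $\partial\Om$. Then, as $\tau\to0$ from either side,
$$\lambda_{1,p}(\Phi_\tau(\Om))\le\lambda_{1,p}(\Om)-\tau(p-1)\int_{\partial\Om}|\nabla u|^p\,d\Ha+o(\tau).$$
In particular, this holds with $\Om_\tau$ in place of $\Phi_\tau(\Om)$.
\end{lemma}
\begin{proof}
We may assume that $V$ is supported near $\partial\Om$, where $u$ is $C^2$. The derivative at $\tau=0$ of the Rayleigh quotient of $u\circ\Phi_{-\tau}$ is
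$$\int_\Om\Big((|\nabla u|^p-\lambda u^p)\dv V-p|\nabla u|^{p-2}\langle\nabla_{\nabla u}V,\nabla u\rangle\Big).$$
The integrand is the divergence of $(|\nabla u|^p-\lambda u^p)V-p|\nabla u|^{p-2}\langle V,\nabla u\rangle\nabla u$, whose normal component on $\partial\Om$ is $(1-p)|\nabla u|^p$. For the last claim, take $V$ equal to the gradient of the signed distance near $\partial\Om$.
\end{proof}

\begin{lemma}\label{lem:model}
For every $p\ge1$, the function $\Lambda_p$ is $C^1$ on $(0,R_k)$, has a negative derivative and tends to $+\infty$ at $0$. Moreover, $\Lambda_1(R)=h(B_R)$ and
$$\Lambda_1'(R)=-\Lambda_1(R)\big(\Lambda_1(R)-\kappa_R\big),\qquad\Lambda_p'(R)=-(p-1)\Gamma(R)\quad\text{if }p>1.$$
\end{lemma}
\begin{proof}
Let $F(R):=P(B_R)/|B_R|=\sn^m(R)/\int_0^R\sn^m$. Then $F'=-F(F-m\ct)$, which is negative because $\sn^m(R)=\int_0^Rm\ct\,\sn^m>m\ct(R)\int_0^R\sn^m$. In $B_R$, the field $\frac{F(R)}{F(s)}\partial_s$ has norm at most $1$ and divergence $F(R)$. Hence $h(B_R)=F(R)$, and $\Lambda_1=F$ by \eqref{eq:h11}. The limit of $\Lambda_p$ at $0$ then follows from \eqref{eq:limit}.

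Let $p>1$. The radial dilation from $B_R$ to $B_{R'}$ is bi-Lipschitz with constants $1+O(|R-R'|)$, so $\Lambda_p$ is locally Lipschitz. By compactness and uniqueness, $v$ depends continuously on $R$ in $L^p$. Thus $\Gamma$ is continuous and positive by \eqref{eq:radial}. Lemma \ref{lem:hadamard}, used with both signs of $\tau$, gives $\Lambda_p'=-(p-1)\Gamma$ at each point of differentiability, and therefore everywhere.
\end{proof}

\section{Proofs of the main results}\label{s:proofs}

\subsection{Proof of Theorem \ref{th:main}}
We use Theorem \ref{th:boundary}, which is proved independently in Sections \ref{ss:weights} and \ref{ss:boundary}.\vspace{2mm}

\textbf{\textit{First step: $p>1$.}} Suppose that $\lambda_{1,p}(\Om)\le\Lambda_p(R)$ and $\lambda_{1,p}(\Om_t)>\Lambda_p(R+t)$. Choose $R'\in(R,R+t)$ such that $\lambda_{1,p}(\Om_t)>\Lambda_p(R')$, and let $0<\eps<t/2$. By the approximation theorem of Greene and Wu \cite{gw}, there is a smooth function $\psi$ on $M$ with
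$$|\psi-\dist(\cdot,\Om)|<\eps\qquad\text{and}\qquad|\nabla\psi|\le1+\eps.$$
For $s\in(\eps,t-\eps)$, the set $G^s:=\{\psi<s\}$ lies between $\Om$ and $\Om_t$. Hence the relation $\Lambda_p(\rho(s))=\lambda_{1,p}(G^s)$ defines a non-decreasing function $\rho$ with values in $[R,R')$.

Let $s$ be a regular value of $\psi$. The set $G^s$ is bounded and has a positive eigenvalue, so $G^s\neq M$. It is thus a finite disjoint union of smooth domains, one of which, say $G$, has eigenvalue $\Lambda_p(\rho(s))$. For small $\tau>0$ we have $G_\tau\subset G^{s+(1+\eps)\tau}$. Lemma \ref{lem:hadamard}, Theorem \ref{th:boundary} and Lemma \ref{lem:model} then give
$$\Lambda_p\big(\rho(s+(1+\eps)\tau)\big)\le\lambda_{1,p}(G_\tau)\le\Lambda_p(\rho(s))+\Lambda_p'(\rho(s))\,\tau+o(\tau).$$
By Sard's theorem, it follows that $\rho'\ge1/(1+\eps)$ almost everywhere. Since $\rho$ is non-decreasing,
$$R'-R\ge\int_\eps^{t-\eps}\rho'\ge\frac{t-2\eps}{1+\eps},$$
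which is false for small $\eps$.\vspace{2mm}

\textbf{\textit{Second step: strictness.}} If $\lambda_{1,p}(\Om)<\Lambda_p(R)$, the first step applies with a slightly larger radius and gives a strict inequality. If $\lambda_{1,p}(\Om)=\Lambda_p(R)$ and $\Om$ is a smooth domain not isometric to $B_R$, the inequality of Theorem \ref{th:boundary} is strict. By Lemmas \ref{lem:hadamard} and \ref{lem:model}, $\lambda_{1,p}(\Om_\tau)<\Lambda_p(R+\tau)$ for small $\tau>0$, and we apply the previous case to $\Om_\tau$.\vspace{2mm}

\textbf{\textit{Third step: $\lambda_{1,1}$ and $h$.}} Let $\lambda_{1,1}(\Om)\le\Lambda_1(R)$ and $0<R'<R$. By \eqref{eq:limit}, $\lambda_{1,p}(\Om)<\Lambda_p(R')$ for $p$ close to $1$, so that $\lambda_{1,p}(\Om_t)\le\Lambda_p(R'+t)$. We conclude by letting $p\to1$ and then $R'\to R$.

Finally, if $h(\Om)\le h(B_R)$, then $\lambda_{1,1}(\Om_\eps)\le\Lambda_1(R)$ by \eqref{eq:h11}. Hence $h(\Om_t)\le\lambda_{1,1}(\Om_t)\le\Lambda_1(R+t-\eps)$ for all $\eps\in(0,t)$, and we let $\eps\to0$.\qed

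\subsection{Construction of the weights}\label{ss:weights}
This subsection only involves the model ball. Fix $p>1$ and $R\in(0,R_k)$, and write $q:=p/(p-1)$, $\lambda:=\Lambda_p(R)$ and $\Gamma:=\Gamma(R)$. We define the following smooth functions of $s\in(0,R)$:
\begin{gather*}
\xi:=\Big(\!-\frac{v'}v\Big)^{p-1},\qquad a:=\xi',\qquad b:=\xi\ct,\qquad f:=\lambda+(p-1)\xi^q,\qquad\ell:=\lambda-\xi^q,\\
\mu:=v^p\sn^m,\qquad y:=\frac1\mu\int_0^s\mu .
\end{gather*}
The equation for $v$ reads
\begin{equation}\label{eq:riccati}
a+mb=f.
\end{equation}
From \eqref{eq:radial}, \eqref{eq:riccati} and the normalization of $v$, we get
\begin{align}
&\xi\sim\frac{\lambda s}n,&&a\to\frac\lambda n,&&y\sim\frac sn&&\text{as }s\to0,\label{eq:at0}\\
&\xi^{q-1}\sim\frac1{R-s},&&a\sim(p-1)\xi^q,&&y\sim\frac{\xi^q}\Gamma&&\text{as }s\to R.\label{eq:atR}
\end{align}
Since $\mu'/\mu=m\ct-p\xi^{q-1}=(\ell-a)/\xi$, differentiating \eqref{eq:riccati} gives $(\mu a)'=m\mu\xi/\sn^2>0$. Therefore $a>0$, and $\xi$ is a diffeomorphism from $(0,R)$ onto $(0,+\infty)$.

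We denote by a dot the derivative with respect to $\log\xi$, and we introduce an operator $\cL$:
$$\dot F:=\frac\xi aF',\qquad\cL F:=\frac{(\mu F)^{\textstyle\cdot}}{\mu}=\dot F+\Big(\frac\ell a-1\Big)F.$$
Note that $\cL(F_1F_2)=\dot F_1F_2+F_1\cL F_2$.

\begin{proposition}\label{prop:weights}
There are smooth functions $w$ and $z$ on $(0,R)$ with the following properties.
\begin{enumerate}
\item[(i)] The functions $w$ and $c:=\dot w+\frac nmw$ are positive, and $\xi(aw+z)=y$.
\item[(ii)] As $s\to0$, the functions $w$, $c$ and $z$ have finite limits, and the first two limits are positive. As $s\to R$, $\xi w$ remains bounded.
\item[(iii)] For every $\alpha\in\R$,
$$(w+\dot w)\alpha^2+\frac wm(f-\alpha)^2+mkw\xi^2+\dot z\alpha+z\ell=1+c(\alpha-a)^2.$$
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{\textit{First step: four positive functions.}} Set
$$\beta:=1-\frac1m\in[0,1),\qquad\eta:=q\xi^q,\qquad S:=\frac{f^2}m+mk\xi^2,$$
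and observe that $\eta+\beta\ell=\beta\lambda+(q-\beta)\xi^q>0$. Using $\dot f=f-\ell$, the formula for $(\mu a)'$ and \eqref{eq:riccati}, we find
\begin{equation}\label{eq:rules}
\begin{gathered}
\dot\xi=\xi,\qquad\dot\ell=-\eta,\qquad\dot\eta=q\eta,\qquad\dot S=2S-\frac{2f\ell}m,\\
\cL\xi=\frac{\xi\ell}a,\qquad\cL y=\frac\xi a,\qquad\cL a=\frac{m(b^2+k\xi^2)}a=\frac Sa+\frac{a-2f}m .
\end{gathered}
\end{equation}
Define
$$W:=\xi-y\ell,\qquad D:=S-a\ell,\qquad Z:=yS-a\xi=yD-aW,\qquad\Psi:=\eta Z-\beta SW.$$
We claim that
\begin{equation}\label{eq:chain}
\begin{aligned}
\cL W&=\eta y,\\
\cL D&=D+a(\eta+\beta\ell),\\
\cL Z&=2Z+\beta a\xi+\frac{2f}mW,\\
\cL\Psi&=2\Psi+(q-\beta)\eta Z+\frac{2f}m(\eta+\beta\ell)W.
\end{aligned}
\end{equation}
Indeed, \eqref{eq:rules} and the product rule give successively
\begin{align*}
\cL W&=\frac{\xi\ell}a+\eta y-\frac{\ell\xi}a,\\
\cL D&=2S-\frac{2f\ell}m+\Big(\frac\ell a-1\Big)S+\eta a-\ell\Big(\frac Sa+\frac{a-2f}m\Big)=S-\frac{a\ell}m+\eta a,\\
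\cL Z&=y\Big(2S-\frac{2f\ell}m\Big)+\frac{S\xi}a-a\xi-\xi\Big(\frac Sa+\frac{a-2f}m\Big)=2yS-(2-\beta)a\xi+\frac{2f}mW,\\
\cL\Psi&=q\eta Z+\eta\Big(2Z+\beta a\xi+\frac{2f}mW\Big)-\beta\Big(2S-\frac{2f\ell}m\Big)W-\beta S\eta y,
\end{align*}
and these expressions are those of \eqref{eq:chain}.

If a function $F$ satisfies $\cL F>jF$ on $(0,R)$, then $\mu F/\xi^j$ is increasing. If moreover the limit of $\mu F/\xi^j$ at $0$ is non-negative, then $F>0$. We apply this remark four times, using \eqref{eq:at0}.
\begin{itemize}
\item We have $\cL W>0$ and $\mu W\to0$, so $W>0$. Since $(\mu W)'=\mu\eta ya/\xi=O(s^{m+q})$, we also get $W=O(s^{q+1})$ at $0$.
\item We have $\cL D>D$ and $D\to\lambda^2(\frac1m-\frac1n)>0$ at $0$, so $D>0$.
\item We have $\cL Z>2Z$ and $Z/s\to\frac{\lambda^2}n(\frac1m-\frac1n)>0$ at $0$, so $Z>0$.
\item We have $\cL\Psi>2\Psi$ and $\mu\Psi/\xi^2=O(s^{m+q-1})\to0$ at $0$, so $\Psi>0$.
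\end{itemize}
At the other endpoint, \eqref{eq:atR} shows that $W/\xi^{2q}$ and $D/\xi^{2q}$ have finite positive limits.\vspace{2mm}

\textbf{\textit{Second step: definition of $w$ and $z$.}} By the first step, $W/(a\sn)^2$ is positive and bounded on $(0,R)$. We set
$$I(s):=\int_s^R\frac W{a^2\sn^2},\qquad w:=\frac{a\sn^2}{\xi^2}\,I>0,\qquad z:=\frac y\xi-aw.$$
The last formula of \eqref{eq:rules} can be written $\dot a=D/a-2b+\beta a$. As $(\log\sn)^{\textstyle\cdot}=b/a$, we obtain
\begin{equation}\label{eq:logder}
\big(\log(a\sn^2)\big)^{\textstyle\cdot}=\frac D{a^2}+\beta .
\end{equation}
Since $2-\beta=n/m$, it follows that
\begin{equation}\label{eq:c}
\dot w=\Big(\frac D{a^2}+\beta-2\Big)w-\frac W{a^2\xi}\qquad\text{and}\qquad c=\frac1{a^2}\Big(Dw-\frac W\xi\Big).
\end{equation}
The claims of (ii) at $0$ follow from \eqref{eq:at0}, \eqref{eq:c} and $W=O(s^{q+1})$. At $R$ we have $I=O(R-s)=O(\xi^{1-q})$, so $\xi w$ is bounded.

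The two sides of (iii) are quadratic polynomials in $\alpha$ with the same leading coefficient. It is thus enough to compare their values and their derivatives at $\alpha=a$. Applying $\frac a\xi\cL$ to the identity $y=(\xi w)a+z\xi$ gives
$$1=(w+\dot w)a^2+mw(b^2+k\xi^2)+\dot za+z\ell,$$
so the values agree, by \eqref{eq:riccati}. Next, $(y/\xi)^{\textstyle\cdot}=W/(a\xi)$ by \eqref{eq:rules}, while \eqref{eq:c} gives $a\dot w=(\dot a+2b-2a)w-W/(a\xi)$. Hence
$$\dot z=\frac W{a\xi}-\dot aw-a\dot w=2bw-2a(w+\dot w),$$
so both derivatives vanish at $\alpha=a$.\vspace{2mm}

\textbf{\textit{Third step: positivity of $c$.}} By \eqref{eq:c},
$$c=\frac{D\sn^2}{a\xi^2}\,(I-Q),\qquad\text{where}\quad Q:=\frac{\xi W}{aD\sn^2}>0.$$
We have $\dot I=-QD/a^2$ and, by \eqref{eq:logder},
$$\frac{\dot Q}Q=1+\frac{\cL W}W-\frac{\cL D}D-\frac D{a^2}-\beta.$$
Using \eqref{eq:chain}, we deduce that
$$\dot Q-\dot I=Q\Big(\frac{\eta y}W-\frac{a(\eta+\beta\ell)}D-\beta\Big)=\frac Q{WD}\Big(\eta(yD-aW)-\beta(D+a\ell)W\Big)=\frac{Q\Psi}{WD}>0.$$
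Thus $I-Q$ is strictly decreasing. It tends to $0$ at $R$, where both $I$ and $Q$ are $O(\xi^{1-q})$. Therefore $I>Q$ on $(0,R)$, that is, $c>0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:boundary}}\label{ss:boundary}
We keep the notations of Section \ref{ss:weights} and set
$$X:=-\frac{|\nabla u|^{p-2}\nabla u}{u^{p-1}},\qquad U:=\{x\in\Om\ |\ \nabla u(x)\ne0\},\qquad\sigma:=\xi^{-1}(|X|),$$
where $\xi^{-1}$ is the inverse function of $\xi$. The function $\sigma:U\to(0,R)$ is smooth. It extends continuously to $\overline\Om$, with $\sigma=0$ on $\Om\setminus U$ and $\sigma=R$ on $\partial\Om$. \textit{All the functions of Section \ref{ss:weights} are now evaluated at $\sigma$.} In particular, $\xi=|X|$ and $u^p\xi^q=|\nabla u|^p$, and any such function $F$ satisfies $\nabla F=\dot F\,\nabla\xi/\xi$ on $U$.\vspace{2mm}

\textbf{\textit{First step: a pointwise identity.}} On $U$, let $e:=X/\xi$. For a vector field $Y$, let
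$$\dv_uY:=u^{-p}\dv(u^pY)=\dv Y-p\xi^{q-1}\langle Y,e\rangle.$$
Since $\Om$ and $B_R$ have the same eigenvalue, the equation for $u$ gives
\begin{equation}\label{eq:divX}
\dv X=f\qquad\text{and}\qquad\dv_uX=\ell.
\end{equation}
At a point of $U$, choose an orthonormal basis $e_1=e,e_2,\dots,e_n$ and set $A_{ij}:=\langle\nabla_{e_j}X,e_i\rangle$. With $\varphi:=-\log u$, we have $X=|\nabla\varphi|^{p-2}\nabla\varphi$ and
$$A_{ij}=|\nabla\varphi|^{p-2}\big(1+(p-2)\delta_{i1}\big)\nabla^2\varphi(e_i,e_j).$$
Hence the block $(A_{ij})_{i,j\ge2}$ is symmetric, and $A_{1j}=(p-1)A_{j1}$ for $j\ge2$. Let $A^\circ$ be the trace-free part of this block and
$$\alpha:=A_{11},\qquad\omega:=\sum_{j\ge2}A_{1j}A_{j1}=(p-1)\sum_{j\ge2}A_{j1}^2\ge0.$$
We have $\tr A=f$, $\nabla\xi=\sum_jA_{1j}e_j$ and $\nabla_XX=\xi\sum_jA_{j1}e_j$. Therefore
\begin{equation}\label{eq:algebra}
\tr(A^2)=\alpha^2+2\omega+\frac{(f-\alpha)^2}m+|A^\circ|^2,\qquad\langle\nabla\xi,\nabla_XX\rangle=\xi(\alpha^2+\omega),\qquad\langle\nabla\xi,X\rangle=\xi\alpha.
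\end{equation}
Bochner's formula for vector fields states that
$$\dv(\nabla_XX)=\langle\nabla\dv X,X\rangle+\tr(A^2)+\Ric(X,X).$$
By \eqref{eq:divX}, the first term on the right equals $p\xi^q\alpha=p\xi^{q-1}\langle\nabla_XX,e\rangle$. Thus $\dv_u(\nabla_XX)=\tr(A^2)+\Ric(X,X)$. Consequently, the field
$$Y:=w\,\nabla_XX+z\,X$$
satisfies
$$\dv_uY=w\big(\tr(A^2)+\Ric(X,X)\big)+\dot w(\alpha^2+\omega)+z\ell+\dot z\alpha.$$
By \eqref{eq:algebra} and Proposition \ref{prop:weights}(iii), and since $2w+\dot w=c+\beta w$, we obtain
\begin{equation}\label{eq:identity}
\dv_uY=1+\cR,\qquad\cR:=c(\alpha-a)^2+(c+\beta w)\,\omega+w|A^\circ|^2+w\big(\Ric(X,X)-mk|X|^2\big).
\end{equation}
The four terms of $\cR$ are non-negative, by Proposition \ref{prop:weights}(i) and the curvature assumption.\vspace{2mm}

\textbf{\textit{Second step: the boundary flux.}} For small $\eps>0$, the level set $\{u=\eps\}$ is a hypersurface, $e$ is the outer normal of $\{u>\eps\}$, and these hypersurfaces converge to $\partial\Om$ in $C^1$ as $\eps\to0$. We have
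$$\langle Y,e\rangle=\xi(w\alpha+z)=y+\xi w(\alpha-a).$$
From $f=\dv(\xi e)=\alpha+\xi\dv e$ and \eqref{eq:riccati}, we get $\alpha-a=\xi\,(m\ct(\sigma)-\dv e)$. Near $\partial\Om$, the functions $\xi w$, $\ct(\sigma)$ and $\dv e$ are bounded, the last one because $u$ is $C^2$ there and $\nabla u\neq0$. Moreover, $u^p\xi=u|\nabla u|^{p-1}$ tends to $0$ at $\partial\Om$. By \eqref{eq:atR}, we conclude that
\begin{equation}\label{eq:flux}
\lim_{\eps\to0}\int_{\{u=\eps\}}u^p\langle Y,e\rangle\,d\Ha=\frac1\Gamma\int_{\partial\Om}|\nabla u|^p\,d\Ha,\qquad\lim_{\eps\to0}\int_{\{u=\eps\}}u^p\langle X,e\rangle\,d\Ha=0.
\end{equation}

\textbf{\textit{Third step: the critical set.}} Let $\chi$ be a smooth non-decreasing function equal to $0$ on $[0,1]$ and to $1$ on $[2,+\infty)$. For $0<\delta<1/2$, set $\chi_\delta:=\chi(\xi/\delta)$ and $\theta_\delta:=\frac\xi\delta\chi'(\xi/\delta)$. The functions $\theta_\delta$ are non-negative and uniformly bounded. They vanish outside $E_\delta:=\{0<\xi\le2\delta\}$, and $|E_\delta|\to0$ as $\delta\to0$.

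The field $u^p\chi_\delta Y$ is smooth in $\Om$. We integrate its divergence over $\{u>\eps\}$ and let $\eps\to0$. By \eqref{eq:algebra}, \eqref{eq:identity} and \eqref{eq:flux},
$$\frac1\Gamma\int_{\partial\Om}|\nabla u|^p\,d\Ha=\int_Uu^p\chi_\delta(1+\cR)+\int_Uu^p\theta_\delta\big(w(\alpha^2+\omega)+z\alpha\big).$$
We have $w(\alpha^2+\omega)+z\alpha\ge-z^2/(4w)$, and $z^2/w$ is bounded on $E_{1/2}$ by Proposition \ref{prop:weights}(ii). The last integral is therefore at least $-O(|E_\delta|)$. By monotone convergence,
\begin{equation}\label{eq:deficit}
\frac1\Gamma\int_{\partial\Om}|\nabla u|^p\,d\Ha\ge\int_Uu^p+\int_Uu^p\,\cR.
\end{equation}

It remains to see that $\int_Uu^p=1$. On $E_{1/2}$, the function $c$ has a positive lower bound and $a$ is bounded. Hence \eqref{eq:deficit} implies $\int_{E_{1/2}}u^p\alpha^2<+\infty$. Integrating now the divergence of $u^p\chi_\delta X$, we get from \eqref{eq:divX} and \eqref{eq:flux}
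$$0=\int_U\chi_\delta\big(\lambda u^p-|\nabla u|^p\big)+\int_Uu^p\theta_\delta\,\alpha.$$
The last integral is $O(|E_\delta|^{1/2})$ by the Cauchy--Schwarz inequality. Thus $\lambda\int_Uu^p=\int_\Om|\nabla u|^p=\lambda$, and \eqref{eq:deficit} gives the inequality of the theorem.\vspace{2mm}

\textbf{\textit{Fourth step: the equality case.}} If equality holds, then $\cR=0$ on $U$, so $A=\mathrm{diag}(a,b,\dots,b)$. Then $\nabla\xi=ae$, which means that $\nabla\sigma=e$ and $X=\xi(\sigma)\nabla\sigma$. Denoting the metric by $g$, we deduce that
$$|\nabla\sigma|=1\qquad\text{and}\qquad\nabla^2\sigma=\ct(\sigma)\,(g-d\sigma^2)\qquad\text{on }U.$$
The map $\sigma:U\to(0,R)$ is proper. Hence the flow of $\nabla\sigma$ identifies a connected component $U_0$ of $U$ with $(0,R)\times\Sigma$, endowed with the metric $ds^2+\sn^2(s)\,g_\Sigma$, where $(\Sigma,g_\Sigma)$ is a closed connected manifold.

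As $s\to0$, the leaves $\{s\}\times\Sigma$ shrink to a point $x_0$, which lies in $\Om$ because $\sigma(x_0)=0$. The flow lines are unit speed geodesics starting from $x_0$. For small $s$, the leaf is thus a closed hypersurface contained in the geodesic sphere of center $x_0$ and radius $s$, so it is the whole sphere. Rescaling these spheres and letting $s\to0$ shows that $(\Sigma,g_\Sigma)$ is the round unit sphere. Therefore $U_0\cup\{x_0\}$ is isometric to $B_R$. This set is open and closed in $\Om$, hence equal to $\Om$. The converse is immediate.\qed

\section{Discussion and applications}\label{s:applications}

\subsection{A monotone quantity}
For $J=h$ or $J=\lambda_{1,p}$, we define
$$\rho_J(\Om):=\sup\{R\in(0,R_k)\ |\ J(\Om)\le J(B_R)\}\in(0,R_k].$$
When $\rho_J(\Om)<R_k$, this is the radius of the model ball on which $J$ takes the value $J(\Om)$.

\begin{corollary}\label{cor:radius}
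For every non-empty bounded open set $\Om\subset M$, the function $t\longmapsto\rho_J(\Om_t)-t$ is non-decreasing on the interval of those $t>-r(\Om)$ for which $\rho_J(\Om_t)<R_k$.
\end{corollary}
\begin{proof}
Let $s<t$ be in this interval. Since $(\Om_s)_\tau\subset\Om_t$ for $0<\tau\le t-s$, Theorem \ref{th:main} gives $\rho_J(\Om_t)\ge\min\{\rho_J(\Om_s)+t-s,R_k\}$. The minimum cannot be $R_k$.
\end{proof}

For the geodesic balls $B(x,t)$ of $M$ and $J=\lambda_{1,2}$, Cheng's theorem says that $\rho_J(B(x,t))-t$ is non-negative. Corollary \ref{cor:radius} shows that it is also monotone, much as the Bishop--Gromov theorem refines Bishop's volume bound.

\subsection{The contact surface of Cheeger sets}
Caroccia and Ciani \cite{cc} bounded from below the dimension of the contact surface of Euclidean Cheeger sets in terms of the regularity of $\partial\Om$. Here we bound its measure. We follow the idea of \cite{ftouhi}, which is to differentiate $h$ along parallel bodies. Without convexity, Cheeger sets need not be unique and $t\mapsto h(\Om_t)$ need not be differentiable, so we use a one-sided argument with inner parallel bodies.

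\begin{proposition}\label{prop:contact}
Let $\Om\subset M$ be a smooth domain with $h(\Om)=h(B_R)$ for some $R\in(0,R_k)$. Then every Cheeger set $C^\Om$ satisfies \eqref{eq:contact}. In particular, if $\kappa\ge\kappa_0$ on $\partial\Om$ for some $\kappa_0\in\R$, then $\kappa_0<h(\Om)$ and
$$\Ha(\partial^*C^\Om\cap\partial\Om)\ge\frac{h(\Om)-\kappa_R}{h(\Om)-\kappa_0}\,P(C^\Om).$$
Both estimates are equalities for $\Om=B_R$ and $\kappa_0=\kappa_R$.
\end{proposition}
\begin{proof}
Write $h:=h(\Om)$ and $C:=C^\Om$. By Corollary \ref{cor:radius}, $\rho_h(\Om_{-\tau})\le R-\tau$ for small $\tau>0$. By Lemma \ref{lem:model},
$$h(\Om_{-\tau})\ge\Lambda_1(R-\tau)=h+h(h-\kappa_R)\,\tau+o(\tau).$$
Let $d$ be the signed distance to $\partial\Om$, negative in $\Om$. Let $\zeta\in C_c^\infty(-1,1)$ be equal to $1$ near $0$ and non-decreasing on $(-1,0)$. For small $\eps$, the field $V:=\zeta(d/\eps)\nabla d$ is smooth, and its flow satisfies $\Phi_{-\tau}(C)\subset\Om_{-\tau}$ for small $\tau>0$. The first variation formulas for the perimeter and the volume \cite[Chapter 17]{maggi} give
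$$h(\Om_{-\tau})\le\frac{P(\Phi_{-\tau}(C))}{|\Phi_{-\tau}(C)|}=h+\frac\tau{|C|}\int_{\partial^*C}\big(h\langle V,\nu_C\rangle-\dv^CV\big)\,d\Ha+o(\tau),$$
where $\nu_C$ is the outer normal of $C$ and $\dv^C$ is the tangential divergence on $\partial^*C$. Since $d\le0$ on $\partial^*C$,
$$\dv^CV=\zeta(d/\eps)\dv^C\nabla d+\frac1\eps\zeta'(d/\eps)\big(1-\langle\nabla d,\nu_C\rangle^2\big)\ge\zeta(d/\eps)\dv^C\nabla d.$$
Comparing the two expansions and using $h|C|=P(C)$, we obtain
$$(h-\kappa_R)P(C)\le\int_{\partial^*C}\zeta(d/\eps)\big(h\langle\nabla d,\nu_C\rangle-\dv^C\nabla d\big)\,d\Ha.$$
As $C\subset\Om$, we have $\nu_C=\nabla d$, and hence $\dv^C\nabla d=\kappa$, at $\Ha$-almost every point of $\partial^*C\cap\partial\Om$. Letting $\eps\to0$ gives \eqref{eq:contact} by dominated convergence. The other claims follow, since $h>\kappa_R$ by Lemma \ref{lem:model} and $B_R$ is a Cheeger set of itself.
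\end{proof}

For $k=0$ we have $h(\Om)-\kappa_R=h(\Om)/n$, and the choice $\kappa_0=0$ gives \eqref{eq:flatcontact} for mean convex domains. Taking $C^\Om=\Om$ in \eqref{eq:contact} gives another consequence.

\begin{corollary}
Let $\Om\subset M$ be a smooth domain which is a Cheeger set of itself, and assume that $P(\Om)/|\Om|=P(B_R)/|B_R|$. Then
$$\frac1{P(\Om)}\int_{\partial\Om}\kappa\,d\Ha\le\kappa_R.$$
\end{corollary}

For $k=0$, this reads $n|\Om|\int_{\partial\Om}\kappa\,d\Ha\le(n-1)P(\Om)^2$. This is Minkowski's quadratic inequality, which Reilly \cite{reilly} extended to convex domains with $\Ric\ge0$. Here convexity is replaced by the self-Cheeger property.

\section{About the Gaussian setting}\label{s:gauss}

Since Theorem \ref{th:main} is sharp on spheres, it survives the classical limit that leads from the spherical to the Gaussian isoperimetric inequality \cite{borell}. For an open set $\Om\subset\R^N$, let $\lambda^\gamma_{1,p}(\Om)$ be defined as $\lambda_{1,p}(\Om)$, with both integrals taken against the standard Gaussian measure. A Brunn--Minkowski inequality for $\lambda^\gamma_{1,2}$, in the form of convexity under Minkowski combinations, was proved in \cite{cfls}. The following result is of a different kind, as it is an equality for all half-spaces.

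\begin{proposition}
Let $1\le p<+\infty$, let $\Om\subset\R^N$ be a non-empty open set and let $H$ be an open half-space such that $\lambda^\gamma_{1,p}(\Om)\le\lambda^\gamma_{1,p}(H)$. Then $\lambda^\gamma_{1,p}(\Om_t)\le\lambda^\gamma_{1,p}(H_t)$ for every $t>0$.
\end{proposition}
\begin{proof}
Let $M\subset\R^{n+1}$ be the sphere of radius $\sqrt m$, with $n$ large. For $\tau\in\R$, set
$$L_n(\tau):=\lambda_{1,p}\big(B_{\frac\pi2\sqrt m+\tau}\big),\qquad L(\tau):=\lambda^\gamma_{1,p}(\{x_1<\tau\}).$$
Replacing a test function by its $L^p$ mean over the level sets of $x_1$ does not increase its Rayleigh quotient. So $L_n(\tau)$ and $L(\tau)$ are given by one-dimensional problems on $(-\frac\pi2\sqrt m,\tau)$ and $(-\infty,\tau)$, with a Dirichlet condition at $\tau$. The respective weights are $\gamma_n(s):=\cos^m(s/\sqrt m)$ and $\gamma(s):=e^{-s^2/2}$. We have $\gamma_n\le\gamma$, and $\gamma_n\to\gamma$ locally uniformly.\vspace{2mm}

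\textbf{\textit{First step:}} We show that $L_n\to L$ pointwise, and that $L$ is left-continuous and strictly decreasing. For $p=1$, the proof of Lemma \ref{lem:model} gives $L_n(\tau)=\gamma_n(\tau)/\int^\tau\gamma_n$ and $L(\tau)=\gamma(\tau)/\int^\tau\gamma$, and the claims follow.

Let $p>1$. Test functions with compact support give the left-continuity of $L$ and $\limsup L_n\le L$. The eigenfunctions $v_n$, normalized by $\int v_n^p\gamma_n=1$, satisfy
$$\int v_n^p\gamma_n'=-p\int v_n^{p-1}v_n'\gamma_n\le pL_n(\tau)^{1/p}.$$
For large $n$, we have $\gamma_n'/\gamma_n=-\sqrt m\tan(s/\sqrt m)\ge|s|-3|\tau|$ on the interval. Hence $\int|s|v_n^p\gamma_n$ is bounded, and no mass escapes to $-\infty$. A subsequence thus converges locally uniformly on $(-\infty,\tau]$ to a function $v_\infty\ge0$ with
$$v_\infty(\tau)=0,\qquad\int v_\infty^p\gamma=1,\qquad\int|v_\infty'|^p\gamma\le\liminf L_n(\tau).$$
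By truncation, $v_\infty$ is a limit of admissible test functions. So $L_n(\tau)\to L(\tau)$, the function $v_\infty$ is a minimizer, and $L(\tau)>0$. If $L(\tau')=L(\tau)$ for some $\tau'>\tau$, then $v_\infty$ extended by zero is a minimizer on $(-\infty,\tau')$. Testing its equation with a function equal to $1$ on $(-\infty,\tau]$ gives $L(\tau)\int v_\infty^{p-1}\gamma=0$, which is absurd.\vspace{2mm}

\textbf{\textit{Second step:}} Let $\Pi:M\to\R^N$ be the projection on the first $N$ coordinates. The image of the volume of $M$ has a density proportional to $(1-|x|^2/m)^{(m-N)/2}$, and $|\nabla(\phi\circ\Pi)|^2=|\nabla\phi|^2-\langle x,\nabla\phi\rangle^2/m$. Taking $L^p$ means over the rotations of the last $n+1-N$ coordinates shows that test functions of the form $\phi\circ\Pi$ suffice on sets of the form $\Pi^{-1}(G)$. Therefore
$$\lim_{n\to+\infty}\lambda_{1,p}(\Pi^{-1}(G))=\lambda^\gamma_{1,p}(G)\qquad\text{for every non-empty bounded open set }G\subset\R^N.$$

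We may assume that $H=\{x_1<\tau\}$. Let $\tau'<\tau$. Since $\lambda^\gamma_{1,p}(\Om)<L(\tau')$, there is a bounded open set $G\subset\Om$ with $\lambda^\gamma_{1,p}(G)<L(\tau')$. Then $\lambda_{1,p}(\Pi^{-1}(G))<L_n(\tau')$ for large $n$. As $\Pi$ is $1$-Lipschitz, $(\Pi^{-1}(G))_t\subset\Pi^{-1}(G_t)$, and Theorem \ref{th:main} with $k=1/m$ gives
$$\lambda_{1,p}(\Pi^{-1}(G_t))\le L_n(\tau'+t).$$
In the limit, $\lambda^\gamma_{1,p}(\Om_t)\le\lambda^\gamma_{1,p}(G_t)\le L(\tau'+t)$. It remains to let $\tau'\to\tau$.
\end{proof}

\section{Conclusion}
Once it is read as a comparison with balls, inequality \eqref{eq:flat} needs neither convexity nor a linear structure. A lower bound on the Ricci curvature, of any sign, gives its sharp form for the Cheeger constant and for all the eigenvalues $\lambda_{1,p}$, and with it a sharp estimate on the contact surface of Cheeger sets.

We have characterized equality for smooth domains and $p>1$. Since the Cheeger constant is reached by letting $p\to1$, our argument does not identify the equality cases for $h$. We expect that equality in \eqref{eq:contact} forces $\Om$ to be isometric to $B_R$.

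\end{document}
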